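# Exact Conditions for Generic 3-D Relative Localizability with Angle and Self-Displacement Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Robots that measure angles to their neighbors and record their own displacements can recover their relative positions and orientations after a few sampling instants. Liang, Chen, Cui and Mei (2026) gave a sufficient condition in 3-D, which requires a network made of tetrahedra and, for unaligned frames, three instants. We determine the exact number of instants for every fixed undirected sensing graph, assuming noise-free measurements and generic motion. As in their model, the robots share the vertical direction and measure signed horizontal angles and angles to the vertical. With unaligned frames, two instants suffice if and only if the graph is connected, has at least four vertices, and has minimum degree at least two. Every other connected graph needs exactly three instants, except a single pair of robots, which needs five. Thus the tetrahedra can be replaced by a ring while one instant is saved. We also give the classification for aligned frames, a two-instant closed-form solution for four mutually sensing robots, and an explicit criterion for the nonsingularity of the earlier linear algorithm.

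## 1. Introduction

A team of robots without external positioning must find the transformations between its members' local frames before it can share maps or hold a formation. Two questions precede the design of any estimator: which robots must sense each other, and for how many sampling instants? The related work falls into three classes.

The first class determines a configuration from rigidity at each instant. Huang et al. (2026) characterize the planar graphs whose generic shape is fixed by angles. Presenza et al. (2026) construct a locally convergent 3-D pose observer for networks that remain infinitesimally angle rigid. The second class combines odometry with distances or bearings. Minimal problems for two robots are treated by Zhou and Roumeliotis (2008) and Trawny et al. (2010), and teams by Wang et al. (2022) and De et al. (2026). In the last work, bearings are expressed in the odometry frames, so one reciprocal pair of bearings reveals a relative heading. Angle measurements do not carry that information.

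The third class combines angles with self-displacements. Chen et al. (2025) study $d$-step relative localizability in the plane. The closest work to ours is its 3-D counterpart by Liang et al. (2026). Their Theorem 3 and Proposition 1 state that a network assembled from fully measured tetrahedra is localizable in two steps with aligned frames and in three steps with unaligned frames. They do not address necessity of either the topology or the number of steps. Their three-step argument also relies on the nonsingularity of a matrix $Q_2^{\mathrm T}Q_2$, for which they leave an explicit condition open.

This paper settles these questions for noise-free measurements on a fixed undirected graph.

Firstly, we find the least number of steps needed by every graph under generic motion (Theorem 3). With unaligned frames, three steps suffice for every connected graph on at least three vertices. Two steps suffice exactly for the connected graphs with at least four vertices and no vertex of degree one. Uniqueness is global, and the result improves both the topology and the window length of Liang et al.

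Secondly, for generic motion we localize a tetrahedron with unaligned frames in two steps by solving a linear system and a quartic equation (Theorem 2).

Thirdly, for a tetrahedron in general position we reduce the nonsingularity of $Q_2^{\mathrm T}Q_2$ to a $3\times3$ complex determinant and a condition on heights (Theorem 1). Example 1 shows that the geometric assumptions of Liang et al. do not by themselves imply localizability, so some further restriction on the motion is necessary.

Section 2 formulates the problem, Section 3 presents the theory, and Section 4 gives two extensions. The proofs are in the appendices.

## 2. Preliminaries and problem formulation

### 2.1 Notations

We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, where the second factor is vertical, and write $\iota=\sqrt{-1}$. The position of robot $i$ at instant $k\in\{0,\dots,d-1\}$ is $p_i[k]=(z_i[k],h_i[k])$. For an oriented edge $e=(i,j)$, put
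$$x_e[k]=z_j[k]-z_i[k],\qquad \xi_e[k]=h_j[k]-h_i[k].$$
The first horizontal displacement of robot $i$ is $u_i=z_i[1]-z_i[0]$. A *unit* is a complex number of modulus one.

### 2.2 Angle and self-displacement measurements

The sensing graph $\mathcal G$ is a fixed simple undirected graph on $n\ge2$ robots. We consider only motions with $x_e[k]\neq0$ for every edge and instant. Each robot has a fixed local frame, whose $Z$-axis points upward and whose heading is unknown. Robot $i$ measures, without noise:

1. at each instant and for each neighbor $j$, the angle between $p_j-p_i$ and the $Z$-axis;
2. at each instant and for each two neighbors $j,m$, the signed horizontal angle $\arg\big((z_m-z_i)/(z_j-z_i)\big)$;
3. each self-displacement $p_i[k+1]-p_i[k]$, expressed in its own frame.

The first two items determine the interior angles at robot $i$. These are the measurements used by Liang et al. No angle is measured against the $X$-axis of a local frame.

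### 2.3 Problem formulation

A *state* consists of a motion $p=(p_i[k])$ and the headings of the frames. In the *unaligned* model the headings are arbitrary. In the *aligned* model they are known to be equal.

**Definition 1.** A state is *$d$-step relatively localizable* if every state with the same measurements over the $d$ instants has the same relative positions and orientations in the robots' local frames.

By Lemma 1 below, this property depends only on the motion.

**Definition 2.** A motion is *generic* if its $3nd$ real coordinates are algebraically independent over $\mathbb Q$. Let $\tau(\mathcal G)$ be the least $d$ for which every generic motion is $d$-step relatively localizable in the unaligned model, with $\tau(\mathcal G)=\infty$ if there is none. Define $\tau_a(\mathcal G)$ in the same way for the aligned model.

Almost every motion is generic. This notion is standard in global rigidity (Connelly, 2005). Our objective is to compute $\tau$ and $\tau_a$.

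## 3. Relative localizability theory

### 3.1 Angle-induced equations

Two states give the same self-displacements exactly when their motions satisfy $q_i[k]=g_i(p_i[k])$, where
$$g_i(z,h)=(a_i+r_iz,\ c_i+h)$$
and the unit $r_i$ is the change of heading of robot $i$. For $e=(i,j)$, write $a_e=a_j-a_i$ and $c_e=c_j-c_i$.

**Lemma 1.** *Let $\mathcal G$ be connected. The two states give the same angles if and only if there are units $\varphi_k$ and numbers $\lambda_e[k]>0$ such that, for all edges $e=(i,j)$ and all $k$,*
$$a_e+r_jz_j[k]-r_iz_i[k]=\lambda_e[k]\,\varphi_k\,x_e[k],\tag{1}$$
$$c_e=(\lambda_e[k]-1)\,\xi_e[k].\tag{2}$$
*They have the same relative positions and orientations if and only if all $g_i$ are equal.*

The proof is in Appendix I. It propagates orientations along a connected graph, as in Piovan et al. (2013).

We call a solution of (1)–(2) *trivial* if all $g_i$ are equal. Localizability means that every solution is trivial, where in the aligned model only solutions with all $r_i$ equal are considered. A solution restricts to a solution on every connected subgraph. We may also compose all $g_i$ with one common map of the same form, and so arrange either $\varphi_0=1$ or $g_j=\mathrm{id}$ for a chosen $j$.

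**Example 1.** Take four distinct nonzero points $\zeta_i\in\mathbb C$, no three collinear, and distinct units $\varphi_k\ne1$. Let $z_i[k]=\zeta_i/(\varphi_k-1)$, and choose the heights generically. The robots are never coplanar, no three horizontal projections are collinear, and the tetrahedra at different instants are not similar. Hence the geometric assumptions of Liang et al. hold. However, $z_i[k]+\zeta_i=\varphi_kz_i[k]$, so the translations $g_i(z,h)=(z+\zeta_i,h)$ form a nontrivial solution. This motion is not localizable in either model, for any $d$.

### 3.2 Relative localization among four robots

Let robots $0,1,2,3$ all sense each other. For $l=1,2,3$, put $x_l=z_l-z_0$ and $\xi_l=h_l-h_0$, and let $\xi[k]=(\xi_1[k],\xi_2[k],\xi_3[k])$.

**Three steps.** Liang et al. regard the three relative orientations as unconstrained vectors in $\mathbb R^2$. With robot $0$ as reference, they obtain a linear system with matrix $Q_2\in\mathbb R^{12\times9}$, whose construction is recalled in Appendix II. Define $D\in\mathbb C^{3\times3}$ by
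$$D_{lk}=\big(z_l[k+1]-z_l[k+2]\big)\,x_l[k],\qquad l=1,2,3,\quad k=0,1,2,$$
with time indices taken modulo $3$.

**Theorem 1.** *Suppose that, at each of three instants, no three horizontal projections are collinear and no two robots have the same height. Then $Q_2^{\mathrm T}Q_2$ is nonsingular if and only if $\det D\ne0$ and the vectors $\xi[0],\xi[1],\xi[2]$ are not all parallel. Both conditions hold for generic motion.*

The proof is in Appendix II. The determinant vanishes whenever one of the four robots has no horizontal motion.

**Two steps.** The angles determine the tetrahedron up to translation, positive scaling and rotation about the vertical. The robots can therefore compute $X_l[k]\in\mathbb C$ and $\Xi_l[k]\in\mathbb R$ such that
$$x_l[k]=s_k\psi_kX_l[k],\qquad \xi_l[k]=s_k\Xi_l[k],$$
for unknown scales $s_k>0$ and units $\psi_k$. The measured vertical displacements $\Delta h_l=h_l[1]-h_l[0]$ give
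$$s_1\Xi_l[1]-s_0\Xi_l[0]=\Delta h_l-\Delta h_0,\qquad l=1,2,3.\tag{3}$$
Put $A_l=s_1X_l[1]$, $B_l=s_0X_l[0]$ and $b_l(\varphi)=\varphi A_l-B_l$. Then $t=u_0/\psi_0$ and $\varphi=\psi_1/\psi_0$ satisfy
$$|t|=|u_0|,\qquad |t+b_l(\varphi)|=|u_l|,\qquad l=1,2,3.\tag{4}$$
This is the problem of finding a planar pose from four distances (Zhou and Roumeliotis, 2008). Let $M(\varphi)$ be the $3\times3$ matrix with rows
$$\big(b_l,\ \bar b_l,\ |b_l|^2+|u_0|^2-|u_l|^2\big),$$
where $\bar\varphi$ is written as $1/\varphi$.

**Theorem 2.** *For generic motion over two instants, (3) determines $s_0$ and $s_1$, and $\varphi^2\det M(\varphi)$ is a polynomial of degree four. Its roots give at most eight candidates $(t,\varphi)$, exactly one of which satisfies (4). This candidate determines all relative positions and orientations in the unaligned model.*

The proof is in Appendix III.

### 3.3 Relative localizability for general multi-robot systems

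We now state the main result.

**Theorem 3.** *For the measurements of Section 2.2, the values of $\tau$ and $\tau_a$ are as follows.*

| Sensing graph $\mathcal G$ | $\tau$ (unaligned) | $\tau_a$ (aligned) |
|---|---|---|
| connected, $n\ge4$, minimum degree at least two | 2 | 2 |
| connected, $n\ge4$, with a vertex of degree one | 3 | 2 |
| triangle | 3 | 2 |
| path on three vertices | 3 | 3 |
| single edge | 5 | 4 |
| disconnected | $\infty$ | $\infty$ |

*If $d$ is at least the listed value, the motions that are not $d$-step relatively localizable lie in the zero set of a nonzero polynomial. If $d$ is smaller, they contain a nonempty open set.*

The proof is in Appendix IV. Its main difficulty is the first row, since a graph such as a long ring is far from rigid at each instant. For fixed horizontal data, a nontrivial solution imposes linear conditions on the heights through (2). We show that these conditions outnumber the parameters that (1) leaves free.

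The networks of Liang et al. are connected unions of complete graphs on four vertices, which we call *tetrahedral networks*.

**Corollary 1.** *In the unaligned model, every generic motion of a tetrahedral network is 2-step relatively localizable, even if only the angles within each tetrahedron are measured. Any motion, generic or not, that satisfies the hypothesis and the two conditions of Theorem 1 in each tetrahedron is 3-step relatively localizable.*

**Remark 1.** A tetrahedral network has at least $3n/2$ links. By Theorem 3, the least number of links for generic localizability in the unaligned model is $n$ for two steps ($n\ge4$) and $n-1$ for three steps ($n\ge3$). A ring and a tree attain these values.

## 4. Extensions

Both results below concern generic motion in the unaligned model. They are proved in Appendix V, together with Corollary 1.

### 4.1 Partial localization in two steps

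The *core* of $\mathcal G$ is the graph that remains after vertices of degree one are repeatedly deleted.

**Corollary 2.** *Let $\mathcal G$ be connected, with at least four robots in its core and $m$ robots outside it. Two steps determine all relative positions and orientations within the core, and leave at most $2^m$ possibilities for the whole network.*

### 4.2 Robustness to link failures

**Corollary 3.** *A tetrahedral network remains 2-step relatively localizable after any one link is deleted from $\mathcal G$, and 3-step relatively localizable after any two are deleted.*

## 5. Conclusion

We have determined, for every fixed undirected sensing graph, how many instants of noise-free angle and self-displacement measurements are needed under generic motion. Connectivity is the only topological requirement, and at most three instants are needed once there are three robots. Theorem 3 concerns uniqueness. It does not bound the effect of noise, and it does not provide an efficient two-step algorithm for arbitrary graphs.

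## Appendix I: Proof of Lemma 1

The edge $e$ makes the same angle with the vertical in both states exactly when
$$q_j[k]-q_i[k]=\lambda_e[k]\big(\varphi_{e,k}\,x_e[k],\ \xi_e[k]\big)$$
for some $\lambda_e[k]>0$ and some unit $\varphi_{e,k}$. Two edges with a common vertex keep their signed horizontal angle exactly when their units agree. Since $\mathcal G$ is connected, $\varphi_{e,k}$ does not depend on $e$. Substituting $q_i=g_i(p_i)$ gives (1) and (2).

The relative orientations agree exactly when all $r_i$ are equal. In that case the relative positions agree exactly when all $a_e$ and $c_e$ vanish. ∎

## Appendix II: Proof of Theorem 1

The angle-induced equation of Liang et al. at instant $k$ is a homogeneous linear system in three candidate relative positions $(x'_l,\xi'_l)$. By the law of sines, its horizontal rows say that $x'_l/x_l[k]$ does not depend on $l$. Its vertical rows say the same of $\xi'_l/\xi_l[k]$. Its solutions are therefore
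$$(x'_l,\xi'_l)=(\gamma_kx_l[k],\ \nu_k\xi_l[k]),\qquad \gamma_k\in\mathbb C,\quad\nu_k\in\mathbb R.$$

The unknowns multiplied by $Q_2$ are one relative position at instant $0$ and three orientation vectors. The position is equivalent to $(\gamma_0,\nu_0)$. Up to fixed rotations, the orientation vectors are numbers $\rho_l\in\mathbb C$ that multiply the horizontal displacements of robots $l=1,2,3$. The rows of $Q_2$ impose the angle-induced equations at instants $1$ and $2$. The displacement of robot $0$ and all vertical displacements enter only the right-hand side. Hence $(\gamma_0,\nu_0,\rho)$ lies in the kernel of $Q_2$ exactly when there are $\gamma_k,\nu_k$ for $k=1,2$ with
$$\nu_k\xi[k]=\nu_0\xi[0],\qquad \gamma_kx_l[k]=\gamma_0x_l[0]+\rho_l\big(z_l[k]-z_l[0]\big)\quad(l=1,2,3).$$

The two systems are independent of each other. The first has a nonzero solution exactly when $\xi[0],\xi[1],\xi[2]$ are all parallel.

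In the second system, suppose first that some $z_l[k]$ is constant in $k$. Then $\rho_l$ is free and row $l$ of $D$ is zero, so the kernel is nontrivial and $\det D=0$. Otherwise, $\rho_l$ exists, and is then unique, exactly when $(\gamma_kx_l[k])_k$ lies in the complex span of $(1,1,1)$ and $(z_l[k])_k$. This span is the kernel of the linear form with coefficients $z_l[k+1]-z_l[k+2]$. The second system thus reduces to $D\gamma=0$, which proves the criterion.

Finally, choose distinct $z_0[0],z_0[1],z_0[2]$, and let $x_l[k]=1$ for $k=l-1$ and $x_l[k]=0$ otherwise. Then $D$ is diagonal and invertible. Hence $\det D$ is a nonzero polynomial, and it does not vanish at a generic motion. Generic vectors $\xi[k]$ are not parallel. ∎

## Appendix III: Proof of Theorem 2

The vectors $\xi[0]$ and $\xi[1]$ are linearly independent, so (3) determines $s_0$ and $s_1$. By (4), $M(\varphi)(\bar t,t,1)^{\mathrm T}=0$, and hence $\det M(\varphi)=0$.

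The three columns of $M$ involve the powers $\{0,1\}$, $\{-1,0\}$ and $\{-1,0,1\}$ of $\varphi$, respectively. Therefore $\varphi^2\det M$ is a polynomial of degree at most four. Its coefficient of $\varphi^4$ is the determinant with rows $(A_l,\bar B_l,A_l\bar B_l)$. Up to a nonzero factor, this is the determinant with rows $\big(1/\overline{x_l[0]},\,1/x_l[1],\,1\big)$, which is nonzero for generic motion.

Since $|A_1|\ne|B_1|$, we have $b_1(\varphi)\ne0$ for every unit $\varphi$. For each unit root, the first two equations of (4) then describe two circles with different centers, and leave at most two values of $t$. This gives at most eight candidates, among them the true one.

A candidate satisfying (4) defines the motion
$$q_0[0]=0,\quad q_l[0]=(B_l,\ s_0\Xi_l[0]),\quad q_0[1]=(t,\Delta h_0),\quad q_l[1]=q_0[1]+(\varphi A_l,\ s_1\Xi_l[1]).$$
This motion has the measured angles, vertical displacements and horizontal displacement lengths. Comparing each nonzero horizontal displacement with the measured one determines the heading of that robot's frame. We obtain a state with the given measurements. By Theorem 3, whose proof does not use Theorem 2, it differs from the true state by a common map $g$. The points $B_l$ fix the rotation of $g$, so $(t,\varphi)$ is the true candidate. ∎

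## Appendix IV: Proof of Theorem 3

### IV.1 Counting conditions

Let $K\subset\mathbb R$ be a field and $Y$ a finite list of real or complex numbers. Write $K(Y)$ for the field generated by their real and imaginary parts, and $\dim_KY$ for its transcendence degree over $K$. A unit contributes at most one to $\dim_KY$.

**Lemma 2.** *(a) Let $X$ consist of $N$ real numbers that are algebraically independent over $K$. If $\dim_{K(Y)}X\le N-m$, then $\dim_KY\ge m$.*

*(b) If a point $Y$ lies in a semialgebraic set of dimension at most $m$ defined over $K$, then $\dim_KY\le m$.*

*Proof.* Part (a) follows from $N\le\dim_K(X,Y)=\dim_KY+\dim_{K(Y)}X$.

For (b), project the set onto any $m+1$ coordinates. The image is semialgebraic over $K$ and has empty interior (Bochnak et al., 1998, Chapters 2 and 5). It therefore lies in the zero set of a nonzero polynomial over $K$. ∎

In the situation of (a), we say that $Y$ *imposes $m$ conditions* on $X$. This happens if $X$ satisfies $m$ independent linear equations over $K(Y)$. It also happens if each of $m$ disjoint sublists of $X$ satisfies a nonzero polynomial over $K(Y)$.

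In IV.2–IV.4 the motion is generic, and we fix an arbitrary solution of (1)–(2). The coordinates of the edge vectors of any forest are then algebraically independent.

### IV.2 Two steps with unaligned frames

Let $\mathcal G$ be connected, with $n\ge4$ and minimum degree at least two. Normalize $\varphi_0=1$ and abbreviate
$$\varphi=\varphi_1,\quad (x_e,y_e)=(x_e[0],x_e[1]),\quad(\xi_e,\eta_e)=(\xi_e[0],\xi_e[1]),\quad(\lambda_e,\mu_e)=(\lambda_e[0],\lambda_e[1]).$$
Equations (1) and (2) give
$$r_ju_j-r_iu_i=\mu_e\varphi y_e-\lambda_ex_e,\tag{5}$$
$$c_e=(\lambda_e-1)\xi_e=(\mu_e-1)\eta_e.\tag{6}$$
Call $e$ *stretched* if $c_e\ne0$. A stretched edge has $\lambda_e\neq1$ and $\mu_e\ne1$, and every other edge has $\lambda_e=\mu_e=1$.

Call a connected subgraph *uniform* if $(\lambda_e,\mu_e)$ has the same value $(\lambda,\mu)$ on all its edges. Every triangle is uniform. Indeed, at each instant its rescaled edge vectors sum to zero, and its vertices are not collinear.

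**Lemma 3.** *(a) If a uniform subgraph has at least four vertices, then $\varphi=1$, none of its edges is stretched, and $r_i=1$ at all its vertices.*

*(b) If $\varphi=1$, the same conclusion holds for every triangle.*

*(c) If two triangles have at most one common vertex, then $\varphi=1$.*

*Proof.* Fix a vertex $v$ of a uniform subgraph. Summing (5) and (6) along a path from $v$ to another vertex $i$ of the subgraph gives
$$\big|r_vu_v+\mu\varphi(z_i[1]-z_v[1])-\lambda(z_i[0]-z_v[0])\big|^2=|z_i[1]-z_i[0]|^2,\tag{7}$$
$$(\lambda-1)(h_i[0]-h_v[0])=(\mu-1)(h_i[1]-h_v[1]).\tag{8}$$
Regard these as polynomial equations in the coordinates of robot $i$, and take as base field the one generated by the coordinates of $v$. Comparing quadratic terms, (7) can be an identity only if $\lambda=\mu=\varphi=1$. Its linear terms then force $r_v=1$. Equation (8) is an identity only if $\lambda=\mu=1$. There are thus three cases.

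- The edges are stretched. The four parameters $\lambda,\mu,r_v,\varphi$ impose two conditions on each robot $i\ne v$.
- The edges are not stretched and $(r_v,\varphi)\ne(1,1)$. The two parameters $r_v,\varphi$ impose one condition on each robot $i\neq v$.
- The edges are not stretched and $r_v=\varphi=1$. Then (5) gives $r_i=1$ throughout the subgraph.

If there are at least three robots other than $v$, Lemma 2 excludes the first two cases, because $6>4$ and $3>2$. This proves (a).

For a triangle with $\varphi=1$, there is one parameter fewer. The first two cases are excluded because $4>3$ and $2>1$. This proves (b).

For (c), suppose $\varphi\ne1$, so that each triangle is in one of the first two cases. Choose a base vertex in each triangle, taking the common vertex if there is one. Work over the field generated by the coordinates of the base vertices. The first triangle imposes $m\in\{2,4\}$ conditions on its other two robots, using $\varphi$ and $m-1$ further parameters. The second does the same with some $m'\in\{2,4\}$. The four robots are distinct, so $m+m'-1$ parameters impose $m+m'$ conditions. This contradicts Lemma 2. ∎

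For the rest of IV.2, let $K$ be the field generated by all horizontal coordinates. The heights are algebraically independent over $K$. Call $e$ *singular* if $\varphi y_e/x_e$ is real. We use three observations.

**(O1)** At most one edge is singular, since two singular edges $e,f$ would make $y_ex_f/(x_ey_f)$ real. If $\varphi=1$, no edge is singular.

**(O2)** If $e=(i,j)$ is not singular, then (5) shows that $\lambda_e,\mu_e\in K(\varphi,r_i,r_j)$.

**(O3)** If $e=(i,j)$ is not stretched, then $r_i$ and $r_j$ are algebraic over $K(\varphi)$. Indeed, $r_ju_j-r_iu_i=\varphi y_e-x_e$ is nonzero because $|x_e|\ne|y_e|$. So each of $r_iu_i$ and $r_ju_j$ lies on two circles with different centers, defined over $K(\varphi)$.

**Lemma 4.** *Every cycle is uniform.*

*Proof.* Orient a cycle of length $\ell\ge3$ consistently. Let $Y$ consist of $\varphi$ and the $\ell$ units $r_i$ at its vertices. Summing (1) and (2) around the cycle gives
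$$\sum_e\lambda_ex_e=0,\qquad\sum_e\mu_ey_e=0,\qquad\sum_ec_e=0.\tag{9}$$
All $\lambda_e,\mu_e$ on the cycle belong to $K(Y)$. For nonsingular edges this is (O2). For the only possible singular edge it then follows from (9).

Suppose that the cycle is not uniform, and let $m\ge1$ be its number of stretched edges.

*Case 1: $m<\ell$.* The stretched edges form a forest, so their $2m$ numbers $\xi_e,\eta_e$ are algebraically independent over $K$. They satisfy the $m$ equations $(\lambda_e-1)\xi_e=(\mu_e-1)\eta_e$, as well as $\sum_e(\lambda_e-1)\xi_e=0$. These equations are linearly independent: each of the first $m$ contains its own $\eta_e$, and the last is nonzero and contains no $\eta_e$. Hence $\dim_KY\ge m+1$.

On the other hand, at most $m-1$ vertices have both of their cycle edges stretched. By (O3), the units at all other vertices are algebraic over $K(\varphi)$. Hence $\dim_KY\le1+(m-1)=m$, a contradiction.

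*Case 2: $m=\ell$.* By (6), all $\xi_e,\eta_e$ on the cycle lie in the field generated over $K(Y)$ by the $\ell$ numbers $c_e$. Since $\sum_e\xi_e=\sum_e\eta_e=0$, these numbers satisfy
$$\sum_ec_e=0,\qquad\sum_e\frac{c_e}{\lambda_e-1}=0,\qquad\sum_e\frac{c_e}{\mu_e-1}=0.$$
The cycle is not uniform, so at least two of these equations are independent. The $\xi_e,\eta_e$ therefore have transcendence degree at most $\ell-2$ over $K(Y)$. Over $K$ their transcendence degree is $2\ell-2$. Lemma 2(a) gives $\dim_KY\ge\ell$. We obtain a contradiction by proving $\dim_KY\le\ell-1$.

Suppose first that an edge $e=(i,j)$ of the cycle is singular. Then $\varphi$ is algebraic over $K$, and (5) gives $r_ju_j-r_iu_i\in\mathbb Rx_e$. A line meets a circle in at most two points, so $r_j$ is algebraic over $K(r_i)$. Thus $\dim_KY\le\ell-1$.

Suppose now that no edge of the cycle is singular. Let $\Pi_e$ be the real-linear projection of $\mathbb C$ onto $\mathbb Rx_e$ along $\mathbb R\varphi y_e$. By (5),
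$$-\lambda_ex_e=\Pi_e(r_ju_j-r_iu_i).$$
The first equation of (9) becomes
$$\sum_iL_i(r_i)=0,\qquad L_i(w)=(\Pi_e-\Pi_f)(wu_i),\tag{10}$$
where $e$ and $f$ are the edges entering and leaving $i$.

Each $L_i$ is invertible. If $\Pi_ew=\Pi_fw$, this common value lies in $\mathbb Rx_e\cap\mathbb Rx_f=\{0\}$. Then $w\in\mathbb R\varphi y_e\cap\mathbb R\varphi y_f=\{0\}$.

Consider the map $r\mapsto\sum_iL_i(r_i)$ from the $\ell$-dimensional torus to $\mathbb R^2$. The regular points of its zero set form a manifold of dimension $\ell-2$. At a critical point, all the nonzero vectors $L_i(\iota r_i)$ are parallel, so one $r_i$ determines each of the others up to sign. The critical set thus has dimension at most $1\le\ell-2$. It follows that (10) defines a set of dimension at most $\ell-2$ over $K(\varphi)$. Lemma 2(b) gives $\dim_KY\le1+(\ell-2)$, as required. ∎

We now prove that the solution is trivial.

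*First, $\varphi=1$.* If $\mathcal G$ has a cycle of length at least four, this follows from Lemmas 4 and 3(a). Otherwise every cycle is a triangle. A connected graph with minimum degree at least two contains a cycle, and if it contains only one, it equals that cycle. Since $n\ge4$, there are therefore two distinct triangles. They do not share an edge, as that would create a cycle of length four. Lemma 3(c) gives $\varphi=1$.

*Next, no edge is stretched.* By Lemmas 4 and 3(a,b), no edge of a cycle is stretched, and $r_i=1$ at every vertex of a cycle. Any remaining edge is a bridge. Each side of the bridge contains a cycle, because $\mathcal G$ has minimum degree at least two. The bridge thus lies on a path whose two endpoints have $r_i=1$.

Suppose that this path has $m\ge1$ stretched edges, and let $Y$ be the list of its units $r_i$. By (O1), (O2) and (6), $Y$ imposes $m$ conditions on the heights, so $\dim_KY\ge m$. By (O3), a unit $r_i$ can be transcendental over $K$ only at an interior vertex whose two path edges are stretched. There are at most $m-1$ such vertices, a contradiction.

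*Finally,* $\mathcal G$ itself is uniform, so Lemma 3(a) gives $r_i=1$ everywhere. All $c_e$ vanish, and (1) at $k=0$ gives $a_e=0$. The solution is trivial.

### IV.3 Three and five steps with unaligned frames

We use the following fact: for a unit $r$, the polynomial $|a+rZ-W|^2-|Z-W|^2$ in the real coordinates of $Z,W\in\mathbb C$ is zero only if $a=0$ and $r=1$.

*Connected graphs with $n\ge3$, and $d=3$.* Every edge lies on a path with three vertices, so it suffices to treat a path with center $j$ and endpoints $i,l$. Normalize $g_j=\mathrm{id}$. For $v\in\{i,l\}$, equation (1) reads
$$a_v+\big(r_v-\lambda_v[k]\varphi_k\big)z_v[k]=\big(1-\lambda_v[k]\varphi_k\big)z_j[k],\qquad \lambda_v[k]=1+\frac{c_v}{h_v[k]-h_j[k]}.\tag{11}$$
Since $\lambda_v[k]>0$, the coefficient of $z_v[k]$ vanishes only if $c_v=0$ and $r_v=\varphi_k$.

Suppose that $c_i\neq0$ and $c_l\ne0$. Work over the field generated by the heights and the $z_j[k]$. By (11), the twelve real coordinates of the $z_i[k]$ and $z_l[k]$ are determined by the eleven parameters in $g_i,g_l,\varphi_0,\varphi_1,\varphi_2$. This contradicts Lemma 2. We may therefore assume $c_i=0$, so that $\lambda_i[k]=1$.

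Let $X$ be the twelve real coordinates of the $z_i[k]$ and $z_j[k]$. We claim that each $\varphi_k$ is algebraic over $\mathbb Q(X)$. If $g_i=\mathrm{id}$, then $\varphi_k=1$. Otherwise the equations
$$|a_i+r_iz_i[k]-z_j[k]|^2=|z_i[k]-z_j[k]|^2,\qquad k=0,1,2,$$
impose three conditions on $X$. Then $\dim_{\mathbb Q}(X,a_i,r_i)\le3+9=\dim_{\mathbb Q}X$. So $a_i$ and $r_i$ are algebraic over $\mathbb Q(X)$, and (11) proves the claim.

Let $L$ be the field generated by all coordinates except those of the $z_l[k]$. If the coefficient of $z_l[k]$ in (11) never vanishes, the four parameters of $g_l$ impose six conditions over $L$, which is impossible. Hence, for some $k$,
$$c_l=0,\qquad r_l=\varphi_k,\qquad a_l=(1-r_l)z_j[k].$$
In particular, $g_l$ is algebraic over $L$. The coefficient must then vanish at every instant, since otherwise some $z_l[k']$ would be algebraic over $L$. So the displayed equations hold for all $k$. Since $z_j[0]\ne z_j[1]$, they give $g_l=\mathrm{id}$ and $\varphi_k=1$ for all $k$.

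Now (11) gives $a_i+(r_i-1)z_i[k]=0$ for all $k$, so $g_i=\mathrm{id}$ as well.

*A single edge, and $d=5$.* Normalize $g_1=\mathrm{id}$, and let $g_2$ have parameters $(a,r,c)$. At every instant, with $\xi=h_2-h_1$,
$$|a+rz_2-z_1|^2\,\xi^2=|z_2-z_1|^2(\xi+c)^2.$$
If this is an identity in $(z_1,z_2,\xi)$, then setting $\xi=0$ gives $c=0$, and the fact above gives $g_2=\mathrm{id}$. A nontrivial solution would thus impose five conditions with four parameters, which is impossible.

### IV.4 Aligned frames

Let $\mathcal G$ be connected and $d\ge2$, and normalize all $r_i$ to $1$. Equation (1) becomes
$$a_e=\big(\lambda_e[k]\varphi_k-1\big)x_e[k],\qquad\lambda_e[k]=1+c_e/\xi_e[k].\tag{12}$$

Suppose that $(a_e,c_e)=(0,0)$ for some edge. Then every $\varphi_k$ equals $1$, and each edge $f$ satisfies $a_f=c_fx_f[k]/\xi_f[k]$ for $k=0,1$. The two ratios differ, so $c_f=0$ and $a_f=0$. The solution is trivial.

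Otherwise $\lambda_e[k]\varphi_k\ne1$ for all $e$ and $k$, since equality would force $c_e=0$ and $a_e=0$. Work over the field generated by the heights, and take a spanning tree. By (12), the $3(n-1)+d$ parameters $a_e,c_e,\varphi_k$ determine the $2d(n-1)$ real coordinates of the vectors $x_e[k]$ on the tree. Lemma 2 requires
$$2d(n-1)\le3(n-1)+d.$$
This fails for $d=2$ and $n\ge4$, for $d=3$ and $n=3$, and for $d=4$ and $n=2$.

For a triangle with $d=2$, uniformity and (12) make $x_e[1]/x_e[0]$ the same for all three edges. This is impossible for generic motion.

We have now proved all the upper bounds in the table. They persist for larger $d$, by restricting to the first instants. By the Tarski–Seidenberg theorem, the non-localizable motions form a semialgebraic set. When $d$ is at least the listed value, this set contains no generic point. It therefore has empty interior and lies in the zero set of a nonzero polynomial.

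### IV.5 Lower bounds

A nontrivial solution remains nontrivial when instants are discarded. For each finite entry of the table, it thus suffices to find an open set of ambiguous motions with one step fewer.

*(a) Disconnected graphs, and $d=1$.* In a disconnected graph, translate one component. For $d=1$, scale the configuration. Both constructions work in either model.

*(b) A vertex of degree one, unaligned, $d=2$.* Let $e=(j,l)$, where $l$ has degree one. Put $\sigma_k=x_e[k]/\xi_e[k]$ and $w=\sigma_1-\sigma_0$. Consider the nonempty open set on which $\xi_e[0]>0$, $\xi_e[1]>0$ and $\operatorname{Re}(\bar u_lw)<0$. Set
$$c=-\frac{2\operatorname{Re}(\bar u_lw)}{|w|^2}>0,\qquad q_l[k]=p_l[k]+c\,(\sigma_k,1),$$
and leave the other robots unchanged. Robot $l$ is moved outward along its line of sight, so all angles are preserved. Its vertical displacement is unchanged, and $|u_l+cw|=|u_l|$. A change of its heading therefore reproduces its measured displacement. The solution is nontrivial because $c\neq0$.

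In each remaining case we give a square smooth system, together with a nontrivial solution at which the Jacobian in the unknowns is nonsingular. The implicit function theorem then gives nontrivial solutions for all nearby motions. The inequalities $\lambda_e[k]>0$ persist by continuity.

*(c) The triangle, unaligned, $d=2$.* Take $q_i[0]=p_i[0]$ and $q_i[1]=(t+\varphi z_i[1],h_i[1])$, with $t\in\mathbb C$ and $\varphi$ a unit. The angles are preserved. The displacements are reproduced if
$$|t+\varphi z_i[1]-z_i[0]|^2=|u_i|^2,\qquad i=1,2,3.$$
Choose $(u_i)=(-1,-1+\iota,-1)$ and $(z_i[1])=(0,1,-\iota)$. Then $(t,\varphi)=(2,1)$ is a solution, and it is nontrivial because $r_1=-1$ and $r_2=-\iota$. Half the Jacobian with respect to $(\operatorname{Re}t,\operatorname{Im}t,\arg\varphi)$ has rows $(1,0,0)$, $(1,1,1)$, $(1,0,1)$, and is nonsingular.

*(d) A single edge, unaligned with $d=4$ and aligned with $d=3$.* Let $e=(1,2)$ and $g_1=\mathrm{id}$, and let $g_2$ have parameters $(a,r,c)$. For $\xi_e[k]>0$ and $c$ near $0$, the measurements agree when
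$$\log\frac{|a+rz_2[k]-z_1[k]|}{\xi_e[k]+c}=\log\frac{|x_e[k]|}{\xi_e[k]}\quad\text{for all }k.$$
If $x_e[k]=-1+\iota\omega_k$ with $\omega_k$ real, then $(a,r,c)=(2,1,0)$ is a solution. After multiplication by $1+\omega_k^2$, the gradient of equation $k$ with respect to $(\operatorname{Re}a,\operatorname{Im}a,c,\arg r)$ is
$$\Big(1,\ \omega_k,\ -\frac{1+\omega_k^2}{\xi_e[k]},\ \operatorname{Re}\big((\omega_k+\iota)z_2[k]\big)\Big).$$
Choose $(\omega_k,\xi_e[k],z_2[k])$ to be $(0,1,0)$, $(0,2,0)$, $(1,1,0)$ and $(0,1,-\iota)$. The Jacobian is
$$\begin{pmatrix}1&0&-1&0\\1&0&-\tfrac12&0\\1&1&-2&0\\1&0&-1&1\end{pmatrix}.$$
This matrix is nonsingular, which settles the unaligned case. Its leading $3\times3$ block is also nonsingular, which settles the aligned case, where $r=1$ is fixed.

*(e) The path on three vertices, aligned, $d=2$.* By (12), it suffices to solve
$$(\lambda_e[1]\varphi_1-1)x_e[1]-(\lambda_e[0]\varphi_0-1)x_e[0]=0$$
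for both edges. These are four real equations in the two numbers $c_e$ and the angles $\theta_k=\arg\varphi_k$.

Take $\xi_e[k]=1$, $x_e[0]=1$ and $x_e[1]=-\kappa_e$, with $\kappa_e=1/3$ on one edge and $\kappa_e=1/2$ on the other. A nontrivial solution is $\varphi_0=1$, $\varphi_1=-1$, with $c_e=1$ and $c_e=2$, respectively. The differential of the equation for $e$ is
$$(\kappa_e-1)\,dc_e+\iota(1+c_e)(\kappa_e\,d\theta_1-d\theta_0).$$
The two values of $\kappa_e$ are distinct and different from $1$, so the Jacobian is nonsingular.

These cases cover every entry of the table. ∎

## Appendix V: Proofs of the corollaries

*Corollary 1.* For generic motion, apply Theorem 3 to each tetrahedron separately. Under the conditions of Theorem 1, use instead that the linear system of each tetrahedron has at most one solution, and that every state with the given measurements satisfies it. In both cases the maps $g_i$ agree within each tetrahedron. Since the network is connected, they agree everywhere. ∎

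*Corollary 2.* The core is connected and has minimum degree at least two. By Theorem 3, we may normalize $g_i=\mathrm{id}$ on the core, which gives $\varphi_0=\varphi_1=1$. Restore the deleted robots one at a time.

Suppose that $l$ is attached by $e=(j,l)$ to a robot whose map $g_j$ has been chosen. With $\sigma_k=x_e[k]/\xi_e[k]$, equations (1) and (2) give
$$q_l[k]=q_j[k]+(\xi_e[k]+c_e)(\sigma_k,1).$$
The horizontal displacement of $q_l$ must have length $|u_l|$. This is a quadratic equation in $c_e$ with leading coefficient $|\sigma_1-\sigma_0|^2\ne0$. Each root determines at most one $g_l$, because $u_l\ne0$. Every restored robot therefore at most doubles the number of possibilities. ∎

*Corollary 3.* Every edge cut of a tetrahedral network separates the vertices of some tetrahedron, and so contains at least three edges. After one deletion the graph is connected with minimum degree at least two. After two deletions it is still connected. Apply Theorem 3. ∎

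## References

Bochnak J, Coste M and Roy M-F (1998) *Real Algebraic Geometry*. Springer.

Chen L, Liang C, Yuan S, Cao M and Xie L (2025) Relative localizability and localization for multirobot systems. *IEEE Transactions on Robotics* 41.

Connelly R (2005) Generic global rigidity. *Discrete & Computational Geometry* 33.

De Q, Zhuang A, Zhang Y, Qian Z and Zou D (2026) A closed-form 4-DoF inter-robot pose estimator using bearing-only measurements. arXiv:2606.26616.

Huang J, Jing G, Zhao K and Song Y (2026) Equivalent graphical conditions for angle rigidity and angle-based network localization. arXiv:2611.02764.

Liang C, Chen L, Cui B and Mei J (2026) 3-D relative localization for multi-robot systems with angle and self-displacement measurements. arXiv:2604.01703.

Piovan G, Shames I, Fidan B, Bullo F and Anderson BDO (2013) On frame and orientation localization for relative sensing networks. *Automatica* 49.

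Presenza JF, Colombo LJ, Giribet JI and Mas I (2026) Angle rigidity for pose estimation in time-varying multi-robot networks. arXiv:2604.11754.

Trawny N, Zhou XS, Zhou K and Roumeliotis SI (2010) Interrobot transformations in 3-D. *IEEE Transactions on Robotics* 26.

Wang Y et al. (2022) Bearing-based relative localization for robotic swarm with partially mutual observations. arXiv:2210.08265.

Zhou XS and Roumeliotis SI (2008) Robot-to-robot relative pose estimation from range measurements. *IEEE Transactions on Robotics* 24.
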